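# Tight Instance-Wise Bounds on the Ratio Error of Estimating the Number of Distinct Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the number of distinct values (NDV) in a column of $N$ rows can be estimated once a sample of $n$ rows has been seen. Wu, Ding, Chu, Wei, Dai, Guan and Zhou proved a lower bound of order $\sqrt{1+N\ell/(nd)}$ on the ratio error, where $d$ is the sample NDV and $e^{-\ell}$ is the failure probability. Their bound requires $n\ge d(\ln d+c)$.

We remove this requirement and strengthen the bound. Around **every** column, with a tolerance $t\ge0$ on the sample profile, the squared error is at least of order
$$1+\frac Nn\min\left\{\frac{t+\ell}{d},\ \frac1{\ln(1+d/\ell)}\right\}.$$
One estimator attains this expression, with $t$ replaced by the number of singletons or of repeated values in the sample, whichever is smaller.

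For large $d/\ell$ and $d/\ln(d/\ell)\ll t\le d/4$, we determine the optimal error up to a factor $1+o(1)$, at every column and every sampling rate up to $1/2$. It equals $\Psi(\frac nN\ln\frac d\ell)$ for a single function $\Psi$. This function satisfies $\Psi(\theta)\le\coth\sqrt\theta$, with equality whenever $\pi^2/(4\theta)$ is an integer.

## 1 Introduction

Query optimizers and profiling tools need the NDV of a column, and on large tables they often have only a sample. Charikar et al. [4] showed that the worst-case ratio error is then of order $\sqrt{N/n}$. Their hard samples contain a single distinct value, so the result says little about the samples usually met.

Wu et al. [13] asked how much error remains unavoidable after the sample has been observed. They proved a lower bound that decays like $d^{-1/2}$ and used it to regularize a learned estimator. Outside the range $n\ge d(\ln d+c)$ they use the trivial bound $1$, and they prove no matching upper bound. This paper gives lower and upper bounds for all $d$.

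### Same Sample NDV, Different Errors: a Toy Example

Fix the failure probability and let $N$ be very large. Consider a column made of frequent values and of values that occur once. Its samples show about $d$ distinct values, of which about $f_1$ are singletons. We ask for the best error on samples whose profile is within $f_1/2$ of a typical one. Corollary 1 gives the following orders.

| Singletons $f_1$ | Bound of [13], where it applies | Optimal error |
|---|---|---|
| $0$ | $\sqrt{N/(nd)}$ | $\sqrt{N/(nd)}$ |
| $\sqrt d$ | $\sqrt{N/(nd)}$ | $\sqrt{N/(n\sqrt d)}$ |
| $d/2$ | $\sqrt{N/(nd)}$ | $\sqrt{N/(n\ln d)}$ |

### Our Contributions and Solution Overview

- *A negative result at every column.* Theorem 1 assumes nothing about the frequencies or about the relation between $n$ and $d$. It exceeds the bound of [13] by a factor of order up to $\sqrt{d/\ln d}$.
- *A matching estimator.* Theorem 2 gives one estimator with an error guarantee that can be read off the sample.
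- *The exact error.* Corollary 1 identifies the local minimax error, including the regime where it stays bounded. Corollary 2 gives, for every $1\le d\le n$, the best guarantee on samples with at least $d$ distinct values.

The hard instances are built by taking a few rows from every value of a given column and regrouping them. This barely changes the sample, yet the regrouped rows control the NDV.

### Related Work

**Ratio error.** The closest results are [4] and [13], recalled in Section 2.2. Zhang et al. [16] adapt their construction to attribute pairs with known marginals. Our estimator takes the geometric mean of two bounds, as GEE [4] does. One of these bounds uses the Cauchy–Schwarz idea behind Chao's estimator [3].

**Additive error.** Moment-matching lower bounds and linear estimators were developed in [9, 10, 15]. Wu and Yang [14] showed that integer frequencies lead to approximation on a discrete set. Polyanskiy and Wu [8] use convex duality and complex analysis of generating functions for the distinct elements problem. We use all of these ideas.

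**Support size testing.** Testing whether a distribution has support size at most $k$, or is $\varepsilon$-far from that, takes $\Theta(k/(\varepsilon\log k))$ samples. The upper bound is due to Wang [12] and to Bao, Gao and Yao [2], improving [6]. The lower bound follows from [10, 15]. These results already indicate the worst-case order $\sqrt{N/(n\log d)}$ at constant confidence, and we do not claim that order as new. They do not give a lower bound at every column, the dependence on $t$ and $\ell$, or the function $\Psi$.

### Paper Organization

Section 2 fixes notation and recalls the known negative results. Section 3 defines the quantities we study, and Section 4 states the bounds. The proofs are in the Appendix.

## 2 Preliminaries

A column $\mathbf C$ has $N$ rows and NDV $D$. The sample $\mathbf S$ consists of $n$ rows drawn uniformly without replacement, and $r=n/N$. The failure probability is $\gamma$. Throughout,
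$$r\le\tfrac12,\qquad e^{-n}\le\gamma\le\tfrac1{10},\qquad \ell=\ln(1/\gamma).$$
We write $\asymp$ for equality up to constant factors and $|\mu|$ for the mass of a positive measure $\mu$.

**Frequency.** Value $i$ occurs $N_i\ge1$ times in $\mathbf C$ and $n_i$ times in $\mathbf S$. Put $\alpha_i=\mathbb P(n_i\ge1)$ and $\beta_i=\mathbb P(n_i\ge2)$. The expected sample NDV is $\bar d=\sum_i\alpha_i$.

**Profile.** The sample profile is $f=(f_j)_{j\ge1}$, where $f_j=|\{i:n_i=j\}|$. We write
$$d(f)=\sum_jf_j,\qquad v(f)=d(f)-f_1,\qquad \tau(f)=\min\{f_1,v(f)\}.$$

**Problem statement.** An estimator $\mathsf h$ maps $f$ to a positive number. It knows $N,n,\gamma$ and may be randomized. Its ratio error is $\mathrm{error}(\mathsf h(f),D)=\max\{\mathsf h(f)/D,\,D/\mathsf h(f)\}$.

### 2.1 Sampling Facts

**(S1)** We have $\frac12\min\{1,rN_i\}\le1-e^{-rN_i}\le\alpha_i\le\min\{1,rN_i\}$ and $\alpha_i\ge r$.

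**(S2)** A given row of value $i$ is sampled together with another row of that value with probability at most $r\alpha_i$. Indeed, conditioning on the row leaves only $n-1$ draws for the others. Hence $2\beta_i\le\mathbb E[n_i\mathbf 1\{n_i\ge2\}]\le rN_i\alpha_i$.

**(S3)** Fix $j$, and let $Z$ count the values in a fixed set that have $n_i\ge j$. For $x\ge0$,
$$\mathbb P(Z\ge2\mathbb EZ+x)\le e^{-x},\qquad \mathbb P(Z\le\mathbb EZ/2-x)\le e^{-x}.$$
The inclusion indicators of $\mathbf S$ are negatively associated, and so are increasing functions of disjoint groups of them [7]. Thus $\mathbb Ee^{\pm Z}\le\exp((e^{\pm1}-1)\mathbb EZ)$, and Markov's inequality gives both bounds.

### 2.2 Negative Results

The global lower bound of [4] is $\sqrt{(N-n)\ell/(2n)}$. For $n\ge d(\ln d+c)$, Theorem 1 of [13] gives the instance-wise bound
$$b(d,n)=\sqrt{1+\frac1d\left\lfloor\frac{N-n}{4n}\left(\ell-2e^{-c}\right)\right\rfloor}.\tag{1}$$
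Its proof starts from $d$ equally frequent values, all of which are sampled, and adds rows that the sample misses.

## 3 Overview of the Framework

### The best error on a set of profiles

For a set $G$ of profiles, let $R_\gamma(G)$ be the infimum of all $b\ge1$ for which some estimator satisfies
$$\mathbb P_{\mathbf C}\big(f\in G\text{ and }\mathrm{error}(\mathsf h(f),D)>b\big)\le\gamma\quad\text{for every column }\mathbf C\text{ of size }N.$$
The proof of (1) concerns the set $\{f:d(f)=d\}$.

If $G$ has probability at most $\gamma$ under every column, then $R_\gamma(G)=1$. We therefore consider sets that are *typical for a column* $\mathbf C$, meaning $\mathbb P_{\mathbf C}(f\in G)\ge1/2$. Let $G^t$ be the set of size-$n$ profiles within $\ell_1$-distance $t$ of $G$. Then $R_\gamma(G^t)$ is the best error on samples that resemble those of $\mathbf C$, even for an estimator designed for them.

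### Two error functions

The order of the error is described by
$$B(d,t)=\sqrt{1+\frac1r\min\left\{\frac{t+\ell}d,\ \frac1{\ln(1+d/\ell)}\right\}}.$$
It is nonincreasing in $d$ and nondecreasing in $t$. Scaling $d$ by a constant changes it by at most a constant factor. We will also use
$$\ell/d\le1/\ln(1+d/\ell)\le1+\ell/d.\tag{2}$$

To describe the exact error, associate with each finite signed measure $\kappa$ on $[0,1]$ the function
$$g_\kappa(x)=\int\sin^2(ux)\,\kappa(du).$$
For $\theta>0$, define
$$\Psi(\theta)^2=\inf\left\{Q\ge1:\ \text{some }\kappa\text{ has }\ \tfrac1Q\le g_\kappa(\sqrt{\theta k})\le1\ \text{ for all integers }k\ge1\right\}.$$
Here $g_\kappa(\sqrt{\theta k})$ will be the expected contribution of a value of frequency $k$ to a linear estimator.

**Lemma 1.**

(a) $\Psi$ is nonincreasing and $\Psi(\theta)\le\coth\sqrt\theta$, with equality if $\pi^2/(4\theta)$ is an integer. Hence $\Psi(\theta)^2\asymp1+1/\theta$, and $\Psi(\theta)\sim\theta^{-1/2}$ as $\theta\to0$.

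(b) As $s\to1$, $\Psi(s\theta)/\Psi(\theta)\to1$ uniformly in $\theta$. For each $\eta>0$ there are measures $\kappa_\theta$, with total variation bounded uniformly in $\theta$, such that $\Psi(\theta)^{-2}\le g_{\kappa_\theta}(\sqrt{\theta k})\le1+\eta$ for all $k\ge1$.

(c) If $1<Q<\Psi(\theta)^2$, there are finite positive measures $\mu_1,\mu_2$ on the positive integers with $|\mu_1|\ge Q$, $|\mu_2|=1$ and
$$\sum_k\mu_1(k)\sin^2(u\sqrt{\theta k})=\sum_k\mu_2(k)\sin^2(u\sqrt{\theta k})\qquad(0\le u\le1).\tag{3}$$

We prove Lemma 1 in Appendix 6.1.

## 4 Instance-Wise Bounds

### 4.1 Negative Results at Every Column

The first construction leaves the observed profile unchanged. We raise the NDV by giving random rows fresh values, and we lower it by merging rare values at random.

**Proposition 1.** If $G$ is typical for a column with expected sample NDV $\bar d$, then $R_\gamma(G)^2=\Omega(\ell/(r\bar d))$, with a universal constant.

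The second construction lets the modified rows appear in the sample. They are grouped into values according to one of the two measures in Lemma 1(c). Identity (3) makes the two groupings hard to tell apart.

**Proposition 2.** For each $\eta\in(0,1/10]$ there is $A$ with the following property. Let $G$ be typical for a column with $\bar d\ge A\ell$, and let $t,L>0$ satisfy
$$(1-4\eta)L\ge\ln(\bar d/\ell),\qquad A\bar d/t\le L\le\bar d/A.$$
Then $R_\gamma(G^t)^2\ge(1-6\eta)\Psi(rL)^2$.

Choosing $L$ gives our main negative result.

**Theorem 1.** Let $\mathbf C$ be any column, $\bar d$ its expected sample NDV, and $G$ any set typical for $\mathbf C$.

(i) There is a universal $c_1>0$ such that $R_\gamma(G^t)\ge c_1B(\bar d,t)$ for all $t\ge0$.

(ii) For each $\varepsilon>0$ there is $K=K(\varepsilon)$ such that, if $\bar d\ge K\ell$ and $t\ge K\bar d/\ln(\bar d/\ell)$, then
$$R_\gamma(G^t)\ge(1-\varepsilon)\,\Psi\big(r\ln(\bar d/\ell)\big).$$

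The proofs are in Appendices 6.2–6.4.

### 4.2 A Matching Estimator

We build three confidence intervals for $D$. The first is short when there are few singletons, and the second when there are few repeated values. The third comes from a linear statistic with Hermite coefficients. The estimator picks the interval with the smallest ratio of endpoints and returns their geometric mean.

**Theorem 2.** For each $\varepsilon>0$ there are $K=K(\varepsilon)$ and an estimator $\mathsf h^*$ such that, on every column, both of the following hold with probability at least $1-\gamma$. Here $d=d(f)$ is the observed sample NDV.

(i) $\mathrm{error}(\mathsf h^*(f),D)\le K\,B(d,\tau(f))$.

(ii) If $d\ge K\ell$, then $\mathrm{error}(\mathsf h^*(f),D)\le(1+\varepsilon)\,\Psi\big(r\ln(d/\ell)\big)$.

The proof is in Appendix 6.5.

### 4.3 Tightness

**Corollary 1.** Let $G$ be typical for a column with expected sample NDV $\bar d$. Suppose that $d(f)\ge\bar d/2$ and $\tau(f)\le\tau_0$ on $G$, and that $0\le t\le\bar d/4$. Then, with universal constants,
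$$c_1B(\bar d,t)\le R_\gamma(G^t)\le c_2B(\bar d,t+\tau_0).$$
If moreover $\bar d/\ell\to\infty$ and $t\ln(\bar d/\ell)/\bar d\to\infty$, then, uniformly over columns and sampling rates,
$$R_\gamma(G^t)=(1+o(1))\,\Psi\big(r\ln(\bar d/\ell)\big).$$

The two sides of the first display have the same order whenever $t+\ell=\Omega(\min\{\tau_0,\ \bar d/\ln(1+\bar d/\ell)\})$. The next statement has no tolerance parameter.

**Corollary 2.** Let $G_d=\{f:d(f)\ge d\}$. For every integer $1\le d\le n$,
$$R_\gamma(G_d)\asymp B(d,n-d).$$
If $d/\ell\to\infty$ and $(n-d)\ln(d/\ell)/d\to\infty$, then $R_\gamma(G_d)\sim\Psi(r\ln(d/\ell))$. If also $r\ln(d/\ell)\to0$, then
$$R_\gamma(G_d)\sim\sqrt{\frac N{n\ln(d/\ell)}}.$$

Both corollaries are proved in Appendix 6.6.

**Comparison with (1).** Suppose $n\ge d(\ln d+2)$. A column with $d$ almost equally frequent values has an unsampled value with probability at most $de^{-n/d+r}<1/2$. So $G=\{f:d(f)=d\}$ is typical for it, and Theorem 1 with $t=0$ recovers (1) up to a constant factor. We do not improve the constant in that case. By Corollary 1, the order of (1) is correct when $t+\tau_0=O(\ell)$.

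For $d\ge2$, the choice $t=d/2$ and $\gamma=1/10$ gives $\Omega(\sqrt{N/(n\ln d)})$ instead. This gain also appears at an exact value of the sample NDV. The set $G^{d/2}$ meets at most $2d$ level sets of $d(f)$, and estimators for these can be combined by a union bound. Hence some $d'\in[d/2,3d/2]$ satisfies
$$R_{1/(20d)}(\{f:d(f)=d'\})=\Omega\left(\sqrt{N/(n\ln d)}\right).$$
For the same parameters, (1) is $O(\sqrt{1+N\ln d/(nd)})$.

## 5 Conclusion and Future Work

We extended the instance-wise negative result of [13] to every column, strengthened it, and matched it with one estimator. Once the tolerance is much larger than $d/\ln(d/\ell)$, the optimal error depends asymptotically only on $r\ln(d/\ell)$.

Two questions remain. When $t+\ell$ is much smaller than both $\tau(f)$ and $d/\ln(1+d/\ell)$, our bounds need not match, and finer features of the profile may matter. We also have a closed form for $\Psi$ only at the points $\pi^2/(4q)$, $q=1,2,\dots$

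## 6 Appendix

### 6.1 Proof of Lemma 1

Each $g_\kappa$ is even, entire of exponential type at most $2$, bounded on $\mathbb R$, and zero at the origin.

**(a)** Monotonicity follows by rescaling the support of $\kappa$.

The upper bound uses the limiting Dolph–Chebyshev function of van der Maas [11]. The entire function $\chi(y)=\cos(2\sqrt y)$ satisfies $-\chi'(y)=2\int_0^1\chi(u^2y)\,du$. By induction, each $(-1)^j\chi^{(j)}(y)$ is a positive mixture of the functions $\chi(u^2y)$ with $u\in[0,1]$. Taylor expansion therefore gives
$$\chi(y-\theta)=\int\chi(u^2y)\,\kappa(du)$$
for a positive $\kappa$. Setting $y=0$ shows that its mass is $\cosh(2\sqrt\theta)$. For $x^2\ge\theta$,
$$g_\kappa(x)=\tfrac12\left(\cosh(2\sqrt\theta)-\cos\big(2\sqrt{x^2-\theta}\big)\right)\in\left[\sinh^2\sqrt\theta,\ \cosh^2\sqrt\theta\right].$$
Thus $\kappa/\cosh^2\sqrt\theta$ is feasible with $Q=\coth^2\sqrt\theta$, and its mass is at most $2$.

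Now let $\theta=\pi^2/(4q)$ with $q$ an integer, and let $\kappa$ be feasible for $Q$. The function
$$F(z)=\frac{g_\kappa\big(\sqrt{\theta(1+qz^2)}\big)}{1+qz^2}$$
is entire of type at most $\pi$ and is $O(z^{-2})$ on $\mathbb R$. By the Paley–Wiener theorem, its continuous Fourier transform vanishes outside $(-\pi,\pi)$. Poisson summation gives $\sum_{j\in\mathbb Z}(-1)^jF(j)=0$. Hence
$$\frac1Q\sum_{j\text{ even}}\frac1{1+qj^2}\le\sum_{j\text{ odd}}\frac1{1+qj^2}.$$
The two sums are $\sqrt\theta\coth\sqrt\theta$ and $\sqrt\theta\tanh\sqrt\theta$, so $Q\ge\coth^2\sqrt\theta$. The remaining claims follow by monotonicity.

**(b)** We use a theorem of Duffin and Schaeffer [5]. Let $(x_j)_{j\in\mathbb Z}$ be real, with $|x_j-j|\le\Gamma$ and $|x_j-x_{j'}|\ge\delta>0$ for $j\ne j'$. If $g$ is entire of exponential type at most $a<\pi$, then $\sup_{\mathbb R}|g|\le C(a,\Gamma,\delta)\sup_j|g(x_j)|$.

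Fix a compact interval $I\subset(0,\infty)$. There is $j_0$ such that, for all $\theta\in I$, every real $x$ with $|x|\ge j_0$ lies within $1/4$ of a point $\pm\sqrt{\theta k}$. Choose such a point $x_j$ near $j+j_0$ for $j\ge0$, and near $j-j_0$ for $j<0$. The theorem shows that all functions feasible for some $\theta\in I$ are uniformly bounded on $\mathbb R$. By Bernstein's derivative inequality they are uniformly Lipschitz.

The set $\{\sqrt{\theta k}:k\ge1\}$ is continuous in $\theta$ in the Hausdorff metric, because its gaps tend to zero uniformly on $I$. So a function feasible at $\theta$ meets the same constraints at $\theta'$, up to an error that tends to zero uniformly with $|\theta-\theta'|$. It follows that $\Psi$ is continuous.

By (a), $\Psi(\theta)\tanh\sqrt\theta\to1$ at both ends of $(0,\infty)$. Hence $\ln\Psi$ is uniformly continuous in $\ln\theta$, which is the first claim.

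For the second claim, take $I$ so large that $\coth^2\sqrt\theta\le(1+\eta)\Psi(\theta)^2$ outside $I$. There we use $1+\eta$ times the normalized measure from (a). At each $\theta\in I$, a rescaled near-optimal measure meets both required inequalities with slack, and so works in a neighborhood of $\theta$. Finitely many such neighborhoods cover $I$.

**(c)** Work in the space of continuous functions on $\{1,2,\dots,\infty\}$. For absolutely continuous $\kappa$, the sequence $g_\kappa(\sqrt{\theta k})$ tends to $\kappa([0,1])/2$ by the Riemann–Lebesgue lemma. These sequences form a subspace disjoint from the open convex set $\{y:1/Q<y<1\}$.

By the Hahn–Banach theorem, some nonzero finite signed measure $\sigma$ annihilates the subspace and is nonnegative on that set. Let $\sigma=\mu_1-\mu_2$ be its Jordan decomposition. Taking the infimum over the open set gives $|\mu_1|/Q-|\mu_2|\ge0$. Annihilation gives
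$$\sum_{k<\infty}\sigma(k)\sin^2(u\sqrt{\theta k})+\sigma(\infty)/2=0$$
for almost all $u\in[0,1]$, and by continuity for all of them. Setting $u=0$ shows $\sigma(\infty)=0$, so (3) holds.

If $\mu_2=0$, then integrating (3) over $u$ forces $\mu_1=0$, a contradiction. We may therefore normalize $|\mu_2|=1$. ∎

### 6.2 Proof of Proposition 1

Put $a=1/2000$ and $q=a\ell/(r\bar d)$. We show $R_\gamma(G)^2\ge q/812$, so we may assume $q\ge812$. Define
$$p_i=\min\{1/2,\ q/N_i+a\ell/n\},\qquad M=\sum_ip_iN_i.$$
Then $M\ge\sum_i\min\{N_i/2,q\}$ and $M\ge a\ell/r=q\bar d\ge812$.

We build two random columns, independently of each other and of the sampled positions.

- In $\mathbf C_1$, each row of value $i$ independently receives a fresh value with probability $p_i$.
- In $\mathbf C_2$, each value with $N_i\le q$ is renamed by an independent uniform choice from $J=\lceil200M/q\rceil$ new labels.

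Their NDVs satisfy $D_2\le J+2M/q\le203M/q$ and $D_1\ge Z$, where $Z$ counts the unsampled rows that receive fresh values. The indicators in $Z$ are negatively correlated and $\mathbb EZ\ge M/2$. By Chebyshev's inequality, $\mathbb P(Z<M/4)\le8/M\le0.01$.

Let $X=\sum_{i:n_i\ge2}p_in_i$, and let $Y$ count the sampled values with $N_i\le q$. By (S1) and (S2),
$$\mathbb EX\le rq\bar d+a\ell=2a\ell,\qquad\mathbb EY\le\min\{\bar d,2rM\}.$$
So with probability at least $0.47$ we have
$$f\in G,\qquad Z\ge M/4,\qquad X\le200a\ell,\qquad Y\le100\min\{\bar d,2rM\}.$$
On this event $Y\le J/2$ and $Y^2/J\le100a\ell$.

Condition on such a sample and on $Z$. The profile under $\mathbf C_1$ equals $f$ if no sampled row of a repeated value is changed. The profile under $\mathbf C_2$ equals $f$ if the $Y$ values receive distinct labels. Since $1-z\ge e^{-2z}$ on $[0,1/2]$, both happen with conditional probability at least $e^{-2X-Y^2/J}\ge\gamma^{1/4}$.

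Thus, with probability at least $0.47\gamma^{1/4}>2\gamma$, both columns give the same profile in $G$ while $D_1/D_2\ge q/812$. An estimator run on both with the same coins then errs by at least $\sqrt{q/812}$ on one of them. By averaging, this happens with probability greater than $\gamma$ on some fixed column. ∎

### 6.3 Proof of Proposition 2

In this proof, implied constants depend only on $\eta$. The symbol $o(1)$ denotes a quantity that tends to zero as $A\to\infty$, uniformly in all other parameters.

Put $\theta=rL$ and $Q=(1-\eta)\Psi(\theta)^2$. If $Q<1+3\eta$, the claimed bound is below $1$ and there is nothing to prove. Otherwise Lemma 1(a) gives $\theta=O(1)$ and $Q-1=\Omega(1/\theta)$. Since $L\ge\ln A$, we have $r=o(1)$.

**Step 1: two frequency distributions.** Take $\mu_1,\mu_2$ from Lemma 1(c). Since $\int_0^1\sin^2(ux)\,du\asymp\min\{1,x^2\}$, integrating (3) gives $\sum_k\mu_i(k)\min\{1,\theta k\}=O(1)$ for $i=1,2$.

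Let $\xi$ be the sum of four independent uniform variables on $[-\eta/4,\eta/4]$, and put
$$w(k)=\mathbb E\cos(2\xi\sqrt{\theta k})=\left(\frac{\sin(\eta\sqrt{\theta k}/2)}{\eta\sqrt{\theta k}/2}\right)^4.$$
For $p=1,2$ we have $(\theta k)^pw(k)=O(\min\{1,\theta k\})$. Hence
$$\sum_kk^p\mu_i(k)w(k)=O(\theta^{-p}).\tag{4}$$

Let $\sigma(k)=\mu_1(k)-\mu_2(k)$ for $k\ge1$, and let $\sigma(0)=1-|\mu_1|$. By (3), $\sum_{k\ge0}\sigma(k)\cos(2u\sqrt{\theta k})=0$ for $|u|\le1$. Averaging over shifts by $\xi$ shows that
$$F(u):=\sum_{k\ge0}\sigma(k)w(k)\cos(2u\sqrt{\theta k})=0\qquad(|u|\le1-\eta).\tag{5}$$
From $F(0)=0$ and (4), we get $F(u)=O(u^2)$ on $\mathbb R$. From $F(0)=F''(0)=0$, we get
$$\sum_{k\ge1}\sigma(k)w(k)\ge Q-1,\qquad\sum_{k\ge1}k\,\sigma(k)w(k)=0.$$

For $k\ge1$, define
$$\nu_i(k)=\mu_i(k)w(k)e^{-\eta rk}+\nu_0(k),\qquad\nu_0(k)=rL^{-2}(1+\eta r/2)^{-k}.$$
The $p$th moment of $\nu_0$ is $O(L^{-2}r^{-p})$ for $p=0,1,2$. By (4), the factor $e^{-\eta rk}$ changes masses by $O(1/L)$ and first moments by $O(1/(L\theta))$. Therefore
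$$|\nu_2|\le1+o(1),\qquad|\nu_1|-|\nu_2|\ge Q-1-o(1).\tag{6}$$
With $W=\sum_kk\nu_1(k)\ge|\nu_1|$, we also have
$$W\asymp1/\theta,\qquad\sum_kk\nu_2(k)=(1+o(1))W,\qquad\sum_kk^2\nu_i(k)=O(\theta^{-2}).\tag{7}$$

**Step 2: their expected profiles are close.** For $j\ge1$, let $\phi^i_j=\sum_k\nu_i(k)\,\mathbb P(\mathrm{Bin}(k,r)=j)$. The difference $\phi_j^1-\phi_j^2$ is the coefficient of $z^j$ in
$$\Delta(z)=\sum_{k\ge0}\sigma(k)w(k)e^{-\eta rk}(1-r+rz)^k,$$
which converges absolutely for $|z|\le1+\eta$.

Let $|z|=1+\eta/2$ and put
$$\zeta=\eta-r^{-1}\ln(1-r+rz)=1+\eta-z+O(r).$$
For large $A$ we have $|\zeta-(1+\eta)|\le1+3\eta/4$. Hence $|\zeta|\ge\eta/4$ and $\operatorname{Re}(1/\zeta)\ge1/(2+2\eta)$. The Gaussian integral gives
$$\Delta(z)=\sum_{k\ge0}\sigma(k)w(k)e^{-r\zeta k}=\sqrt{\frac L{\pi\zeta}}\int_{\mathbb R}e^{-Lu^2/\zeta}F(u)\,du.$$
By (5), the bound $F(u)=O(u^2)$ and the inequality $(1-\eta)^2/(1+\eta)\ge1-3\eta$, this is $O(e^{-(1-3\eta)L/2})$. Cauchy's estimate yields
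$$|\phi_j^1-\phi_j^2|=O\big(e^{-(1-3\eta)L/2}(1+\eta/2)^{-j}\big).$$
Summing the negative binomial series for $\nu_0$ gives $\phi_j^2\ge L^{-2}(1+\eta/2)^{-j-1}$. Consequently,
$$\sum_{j\ge1}\frac{(\phi_j^1-\phi_j^2)^2}{\phi_j^2}=O\big(L^2e^{-(1-3\eta)L}\big).\tag{8}$$

**Step 3: planting them in the column.** Let $q=\lceil W/\eta\rceil$. Then $rq\asymp1/L$, so $rq\le1$. Select $\min\{N_i,q\}$ rows of each value $i$. We call the selected rows the *pool* and let $M$ be their number. By (S1), $rq\bar d\le rM\le2\bar d$.

Put $\Lambda=(1+\eta)M/W\asymp LrM$. Then
$$rM=\Omega(A),\qquad\Lambda=\Omega(\bar d)=\Omega(A\ell),\qquad\Lambda=O(L\bar d).\tag{9}$$
At most $M/q\le\eta\Lambda$ values have a row outside the pool.

In *model $i$*, for $i=1,2$, we create a reservoir of new values. Independently for each $k$, it has $\mathrm{Poi}(\Lambda\nu_i(k))$ values with $k$ rows each. Every reservoir row receives an independent uniform mark in $[0,1]$. Let $T_y$ count the marks that are at most $y$.

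If $T_1\ge M$, we overwrite the pool with the $M$ reservoir rows of smallest marks. We do so in order of marks, filling the $m$ sampled pool positions first. If $T_1<M$, we keep $\mathbf C$. Given the reservoir, the order of marks is a uniform permutation, so the resulting column is independent of the sampled positions. It has exactly $N$ rows. Call its NDV $D_i$.

For $r\le y\le1$, (7) shows that in both models $T_y$ has mean $(1+\eta+o(1))yM$ and variance $O(yM+y^2M^2/\Lambda)$. The count $m$ has mean $rM$ and variance at most $rM$. By (9) and Chebyshev's inequality, with probability $1-o(1)$,
$$T_r\ge m\quad\text{and}\quad T_{1-\eta}\le M.\tag{10}$$
A compound Poisson variable $T$ with positive jumps satisfies $\mathbb P(T\le\mathbb ET-x)\le e^{-x^2/(2\operatorname{Var}T)}$. Since $\operatorname{Var}T_1=O(M^2/\Lambda)$, both models have
$$\mathbb P(T_1<M)\le e^{-\Omega(\Lambda)}=o(\gamma).$$

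**Step 4: the NDVs differ.** In model 1, the number of values with a mark at most $1-\eta$ is Poisson with mean at least $(1-\eta)\Lambda|\nu_1|$. By (10), with probability $1-o(1)$,
$$D_1\ge D_{\rm hi}:=(1-2\eta)\Lambda|\nu_1|.$$
In model 2, the reservoir has $\mathrm{Poi}(\Lambda|\nu_2|)$ values. By the Poisson tail bound, with probability $1-o(\gamma)$ we have $T_1\ge M$ and
$$D_2\le D_{\rm lo}:=\Lambda(|\nu_2|+2\eta).$$
Using (6) and $Q\ge1+3\eta$,
$$\frac{D_{\rm hi}}{D_{\rm lo}}\ge(1-2\eta)\left(1+\frac{Q-1-3\eta}{1+3\eta}\right)\ge(1-6\eta)\Psi(\theta)^2.\tag{11}$$

**Step 5: the profile moves little.** When $T_r\ge m$, let $f'$ be the profile formed by the sampled rows outside the pool together with the $m$ reservoir rows of smallest marks. If also $T_1\ge M$, this is the observed profile.

Compare both $f'$ and the original profile $f$ with the profile obtained by making all pool rows unique. Making a sampled row unique changes a profile by at most $3$ in $\ell_1$, and changes nothing if the row is a singleton.

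By (S2), the expected number of sampled pool rows whose original value is repeated in the sample is at most $rq\bar d=O(\bar d/L)$. In model 1, the expected number of rows with mark at most $r$ that share their value with another such row is at most
$$\Lambda r^2\sum_kk^2\nu_1(k)=O(\bar d/L).$$
Since $t\ge A\bar d/L$, Markov's inequality gives $\|f-f'\|_1\le t$ with probability $1-o(1)$ in model 1.

**Step 6: the models cannot be distinguished.** Suppose that $\mathsf h$ achieves error $b<\sqrt{D_{\rm hi}/D_{\rm lo}}$ on $G^t$ with failure probability at most $\gamma$. Consider
$$E=\left\{T_r\ge m,\ \ f'\in G^t,\ \ \mathsf h(f')\ge\sqrt{D_{\rm hi}D_{\rm lo}}\right\}.$$
Steps 3–5 give $\mathbb P_1(E)\ge1/2-\gamma-o(1)\ge1/3$ and $\mathbb P_2(E)\le2\gamma$. The Kullback–Leibler divergence between the two laws of $\mathbf 1_E$ is therefore at least
$$\max\left\{2(2/15)^2,\ \tfrac13\ln\tfrac1{2\gamma}-\ln2\right\}\ge\ell/100.$$

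On the other hand, $E$ is determined by the sampled positions, the coins of $\mathsf h$, and the equality pattern of the ordered rows with mark at most $r$. Given the profile of those rows, the pattern has the same law in both models. In model $i$, that profile has independent $\mathrm{Poi}(\Lambda\phi_j^i)$ coordinates.

We have $\mathrm{KL}(\mathrm{Poi}(x)\,\|\,\mathrm{Poi}(y))\le(x-y)^2/y$. By data processing, (8) and (9), the divergence is at most
$$O\big(\bar dL^3e^{-(1-3\eta)L}\big)=O\big(\ell L^3e^{-\eta L}\big)=o(\ell).$$
This is a contradiction for large $A$, and (11) completes the proof. ∎

### 6.4 Proof of Theorem 1

**(i)** Take $\eta=1/10$ with its constant $A$, and let $K\ge A^2$ be a large constant. If $t<K\ell$ or $\bar d<K\ell$, then (2) gives $B(\bar d,t)^2=O(1+\ell/(r\bar d))$. Proposition 1 and the bound $R_\gamma\ge1$ then suffice.

Otherwise $L=\max\{2\ln(\bar d/\ell),\,A\bar d/t\}$ satisfies the hypotheses of Proposition 2. By Lemma 1(a),
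$$R_\gamma(G^t)^2=\Omega(1+1/(rL))=\Omega(B(\bar d,t)^2).$$

**(ii)** Apply Proposition 2 with small $\eta$ and $L=\ln(\bar d/\ell)/(1-4\eta)$, and use Lemma 1(b). ∎

### 6.5 Proof of Theorem 2

We use (S3) six times with $x=3\ell$, and each use fails with probability at most $\gamma/100$. Write $d=d(f)$ and $v=v(f)$.

**First interval.** Call a value *rare* if $rN_i\le1/4$. All other values have $\alpha_i\ge1/8$, so by (S3) there are at most $16(d+3\ell)$ of them.

Let $\mu$ be the sum of $\alpha_i$ over the rare values. There are at most $\mu/r$ rare values, and by (S2) their $\beta_i$ sum to at most $\mu/8$. Apply (S3) to the rare values seen at least once and to those seen at least twice. This gives
$$f_1\ge(\mu/2-3\ell)-(\mu/4+3\ell).$$
Therefore
$$d\le D\le16d+48(f_1+\ell)/r.\tag{12}$$

**Second interval.** We claim that $\alpha_i^2\le14\beta_i+r\alpha_i$. This is clear if $N_i=1$, so let $N_i\ge2$. The first $\lceil n/2\rceil$ draws hit value $i$ with probability at least $\alpha_i/2$. After the first such hit, at least $n/3$ draws and $N_i/2$ copies remain. A second hit then has conditional probability at least $1-e^{-rN_i/6}\ge\alpha_i/7$, which proves the claim.

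By Cauchy–Schwarz,
$$D\ge\frac{\bar d^{\,2}}{\sum_i\alpha_i^2}\ge\frac{\bar d^{\,2}}{14\,\mathbb Ev+r\bar d}.$$
By (S3), we have $\mathbb Ev\le2v+6\ell$, and
$$d/4\le\bar d\le3d\quad\text{whenever }d\ge6\ell.\tag{13}$$
Together with (12), these give for $d\ge6\ell$
$$\frac{d^2}{1344(v+\ell)+4rd}\le D\le\frac{64d}r.\tag{14}$$

**Third interval.** This interval is used only when $d\ge K\ell$, so we may assume $n\ge K\ell$. Fix a small $\eta>0$, on which implied constants may depend.

Let $H_j$ be the Hermite polynomials for the weight $e^{-x^2}$, and put
$$P_j(x)=\frac{H_{2j}(x)}{H_{2j}(0)}=\sum_{k=0}^j\frac{j!}{(j-k)!}\,\frac{(-4x^2)^k}{(2k)!}.$$
The factorial moments of $X\sim\mathrm{Poi}(\lambda)$ are $\lambda^k$. Hence
$$\mathbb E\,\tfrac12(1-P_X(x))=\sin^2(x\sqrt\lambda).\tag{15}$$

We need a bound on $P_j$ that is uniform in $j$. The function $\psi=e^{-x^2/2}P_j$ solves $\psi''+(4j+1-x^2)\psi=0$, with $\psi(0)=1$ and $\psi'(0)=0$. So $(4j+1-x^2)\psi^2+\psi'^2$ is nonincreasing for $x\ge0$. This gives $\psi(x)^2\le2$ when $4j+1\ge2x^2$.

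Otherwise $j<x^2/2$. We then use Cramér's inequality $|H_k(x)|\le1.09\,e^{x^2/2}\sqrt{2^kk!}$ [1, 22.14.17]. Since $|H_{2j}(0)|=(2j)!/j!$, it gives $|\psi|=O((1+j)^{1/4})$. In both cases,
$$|P_j(x)|=O(L^{1/4}e^{L/2})\qquad(0\le x\le\sqrt L,\ L\ge1).\tag{16}$$

From the sample we can simulate up to $n$ draws with replacement. When $j$ distinct rows have been used, we repeat a uniform one of them with probability $j/N$. Otherwise we take a uniform unused row of the sample.

We make $\mathrm{Poi}((1-\eta)n)$ draws. This number exceeds $n$ with probability at most $e^{-\eta^2n/2}\le\gamma/4$ for large $K$. Outside that event, the resulting counts agree with independent variables $X_i\sim\mathrm{Poi}(\rho N_i)$, where $\rho=(1-\eta)r$.

For an integer $L\ge1$, take $\kappa_{\rho L}$ from Lemma 1(b) and set
$$V_L=\sum_i\int\tfrac12\big(1-P_{X_i}(u\sqrt L)\big)\,\kappa_{\rho L}(du).$$
Unseen values contribute zero, so $V_L$ is observable. By (15),
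$$D/\Psi(\rho L)^2\le\mathbb EV_L\le(1+\eta)D.$$
By (16), each summand is $O(L^{1/4}e^{L/2})$, and by (S1) it is nonzero with probability at most $\alpha_i$. Bernstein's concentration inequality gives
$$\mathbb P\big(|V_L-\mathbb EV_L|>\eta\bar d\big)\le2\exp\big(-\Omega(\bar d\,e^{-L}/\sqrt L)\big).\tag{17}$$

The estimator chooses $L=\lfloor(1-\eta)\ln(d/\ell)\rfloor$. Put $z=\bar d/\ell$. By (13), we need only consider columns with $z\ge K/4$ and integers $L\le(1-\eta)\ln(4z)$. Summing (17) over these $L$ gives at most
$$2\ln(4z)\exp\big(-\Omega(\ell z^\eta/\sqrt{\ln z})\big)\le\gamma/4$$
for large $K$. Outside the failure events, (13) and $d\le D$ show that $V=V_L+3\eta d$ satisfies
$$\frac V{1+7\eta}\le D\le\Psi(\rho L)^2\,V.\tag{18}$$

**Combining the intervals.** The total failure probability is below $\gamma$. The estimator discards the third interval if the simulation fails or $V\le0$. Outside the failure events, its squared error is at most the smallest ratio of endpoints among the applicable intervals (12), (14) and (18).

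For $d\ge K\ell$ and large $K$, the quotient $\rho L/(r\ln(d/\ell))$ lies in $[1-3\eta,1]$. So (18) and Lemma 1(b) give (ii) when $\eta$ is small. In the same range, the three ratios are
$$O\Big(1+\frac{f_1+\ell}{rd}\Big),\qquad O\Big(1+\frac{v+\ell}{rd}\Big),\qquad O\Big(1+\frac1{r\ln(1+d/\ell)}\Big).$$
Their minimum is $O(B(d,\tau(f))^2)$. For $d<K\ell$, the ratio in (12) is $O(1+K\ell/(rd))$, and $B(d,\tau(f))^2\ge1+\ell/(rd)$ by (2). This proves (i). ∎

### 6.6 Proofs of Corollaries 1 and 2

**Corollary 1.** The functions $d(f)$ and $\tau(f)$ are $1$-Lipschitz in $\ell_1$. So on $G^t$ we have $d(f)\ge\bar d/4$ and $\tau(f)\le\tau_0+t$. Both claims now follow from Theorems 1 and 2 and Lemma 1(b). ∎

**Corollary 2.** On $G_d$ we have $\tau(f)\le v(f)\le n-d(f)\le n-d$. Theorem 2 gives the upper bounds.

For the lower bounds, let $t=\min\{d,n-d\}$. By (2), $B(d,t)=B(d,n-d)$. Let $\mathbf C_k$ consist of $k$ unique values and one further value that fills the remaining rows. The set $G_{d+t}$ is typical for $\mathbf C_N$ and not for $\mathbf C_0$. Take the least $k$ for which it is typical.

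Apply (S3) with $x=1$ to $\mathbf C_k$ and $\mathbf C_{k-1}$, whose expected sample NDVs differ by at most $1$. This shows that $\mathbf C_k$ has $d/3\le\bar d\le7d$. Since $(G_{d+t})^t\subseteq G_d$, Theorem 1 and Lemma 1 give the lower bounds. ∎
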